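# Diffusion Earth Mover's Distance without the Manifold Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion Earth Mover's Distance (EMD) compares distributions on a data graph through an $L^1$ distance between their diffusions at dyadic times. Its original justification is a limit theorem for samples from a closed Riemannian manifold. We show that bounded dimension is enough, provided the affinities may be chosen. For every $\alpha\in(0,1/2)$, any connected $n$-vertex graph of doubling dimension at most $D$ can be weighted so that Diffusion EMD is equivalent to the EMD with ground distance $d^{2\alpha}$, where $d$ is the hop distance. The constants depend only on $D$ and $\alpha$, and for fixed $D$ and $\alpha$ the weights are found in $\tilde O(n)$ arithmetic operations. The resulting reversible walk moves $O(\sqrt t)$ in expectation from every starting point, and its transition kernel is Hölder in total variation with any prescribed exponent below one. On some graphs of bounded dimension, no walk with a uniformly doubling stationary measure has these properties. For arbitrary connected graphs we prove that weights with distortion $O((\log n)^{2\alpha})$ exist, which is optimal in the worst case among all $L^1$ embeddings.

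## 1. Introduction

Many datasets are best treated as distributions on one shared graph. Tong et al. (2021) proposed to compare such distributions by running a random walk from each and taking a weighted $L^1$ distance between the results. This *Diffusion EMD* needs only a sparse Markov matrix and turns every distribution into a vector. Building on Leeb and Coifman (2016), they relate it to the EMD with ground distance $d^{2\alpha}$, for $0<\alpha<1/2$, in the limit of dense samples from a closed manifold.

Data graphs branch, contain bottlenecks and change dimension from place to place. This affects the method: on two three-dimensional grids joined by an edge, the usual walk gives distortion polynomial in the number of vertices (Section 5). The usual walk is only one option, however, and diffusion geometry already renormalizes affinities to remove the effect of sampling density (Coifman and Lafon, 2006). We ask whether a choice of affinities can also remove the effect of irregular geometry.

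It can, on every graph of bounded doubling dimension. We recover the manifold statement with the same ground distance and for the same range of $\alpha$, on the finite graph itself. No edges are added other than loops.

The known route to such a statement passes through two-sided heat kernel bounds. These force the stationary measure to be doubling, and we show that a doubling stationary measure is in general incompatible with the conclusion. Instead we build a nested family of one-dimensional skeletons and a walk that climbs from fine skeletons to coarse ones. A local optimization of the weights ensures that little regularity is lost from one skeleton to the next.

The contributions of this paper are: (1) a reversible diffusion with $O(\sqrt t)$ displacement and a nearly Lipschitz kernel on every graph of bounded doubling dimension; (2) the resulting equivalence of Diffusion EMD and snowflaked geodesic EMD; (3) a construction of the weights in a near-linear number of operations, for fixed dimension and exponent; (4) an existence theorem with optimal worst-case distortion on arbitrary graphs.

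## 2. Preliminaries

**Notation.** $G=(V,E)$ is a connected graph with $n\ge2$ vertices, hop distance $d$, diameter $\Delta$ and closed balls $B(x,r)$. It has *dimension at most* $D\in\mathbb N$ if, for all $r>0$ and $\lambda\ge1$, a ball of radius $\lambda r$ contains at most $(2\lambda)^D$ points at mutual distances at least $r$. This is the doubling condition, and it bounds degrees by $2^D$. An *$r$-net* is a maximal set of vertices at mutual distances at least $r$. We write $\nabla_ef$ for the increment of $f$ across an edge $e$.

**Optimal transport.** For probability measures $\mu,\nu$ on $V$, let $W_{d^{2\alpha}}(\mu,\nu)$ be the minimum of $\mathbb E\,d(X,Y)^{2\alpha}$ over all couplings. By Kantorovich duality it equals $\|\mu-\nu\|_*$ for a norm on measures of total mass zero.

**Diffusion on a graph.** A *diffusion on $G$* is a matrix $P(u,v)=A_{uv}/\sum_zA_{uz}$, where $A$ is symmetric, nonnegative, and positive exactly on the edges and the diagonal. We require $P(v,v)\ge3/4$. The walk is denoted $X_t$. Measures are row vectors, and $P^t_v=\delta_vP^t$. With $\sigma=\mu-\nu$, the Diffusion EMD of Tong et al. is

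$$W_{\alpha,K}(\mu,\nu)=\sum_{k=0}^{K-1}2^{-(K-k-1)\alpha}\big\|\sigma(P^{2^{k+1}}-P^{2^k})\big\|_1+\big\|\sigma P^{2^K}\big\|_1 .$$

Its *distortion* is the largest value of $W_{\alpha,K}/W_{d^{2\alpha}}$ over pairs $\mu\neq\nu$, divided by the smallest.

## 3. EMD through two estimates on the diffusion

Only two properties of the walk are needed: it does not move too far, and it forgets small changes in its starting point. For $a\ge1$ and $0<\theta\le1$, we ask that for all $u,v\in V$ and $t\ge1$,

$$\mathbb E_v\,d(v,X_t)\le a\sqrt t,\qquad \|P^t_u-P^t_v\|_1\le\Big(\frac{a\,d(u,v)}{\sqrt t}\Big)^{\theta}.\tag{1}$$

The next lemma is a discrete form of the argument of Leeb and Coifman. Proofs not given in the main text are in Appendix A.

**Lemma 1.** *Suppose a diffusion satisfies (1), $0<2\alpha<\theta$ and $2^K\ge\Delta^2$. Then, with $C=C(\alpha,\theta)$,*

$$C^{-1}a^{-2\alpha}\,W_{d^{2\alpha}}\le 2^{K\alpha}W_{\alpha,K}\le Ca^{2\alpha}\,W_{d^{2\alpha}} .$$

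## 4. Diffusion EMD with adapted affinities

### 4.1 Relation to EMD on graphs of bounded dimension

**Theorem 1.** *For every $D$ and $\theta\in(0,1)$ there is $a=a(D,\theta)$ such that every connected graph of dimension at most $D$ carries a diffusion satisfying (1). For fixed $D$ and $\theta$, its affinities can be computed in $\tilde O(n)$ arithmetic operations.*

Taking $\theta\in(2\alpha,1)$ in Lemma 1 gives the main result.

**Corollary 1.1.** *For every $D$ and $\alpha\in(0,1/2)$ there is $C=C(D,\alpha)$ such that every connected graph of dimension at most $D$ carries a diffusion with*

$$C^{-1}W_{d^{2\alpha}}(\mu,\nu)\le2^{K\alpha}W_{\alpha,K}(\mu,\nu)\le C\,W_{d^{2\alpha}}(\mu,\nu)$$

*for all probability measures $\mu,\nu$ and all $K$ with $2^K\ge\Delta^2$.*

The diffusion chosen for one $\alpha$ also serves every smaller $\alpha$. The value $\alpha=1/2$ cannot be included, because EMD on planar grids has no $L^1$ embedding of bounded distortion (Naor and Schechtman, 2007).

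### 4.2 Construction of the diffusion operator

Fix a large integer $L=L(D,\theta)$ and put $r_k=L^k$.

> **Algorithm 1: Adapted affinities**
>
> 1. Build nested subgraphs $\{o\}=\Gamma_m\subset\dots\subset\Gamma_0=G$. Each $\Gamma_k$ is $6r_k$-dense, preserves distances up to a constant, and is a union of boundedly many paths near any ball of radius $r_k$.
> 2. For $k=m-1,\dots,0$, weight the edges of $\Gamma_k$ that are not in $\Gamma_{k+1}$. Repeatedly move weight to places where harmonic extensions from $\Gamma_{k+1}$ are unusually steep.
> 3. Multiply the weights of level $k$ by $M^k$, where $M$ is polynomial in $\Delta$, and add loops.

As $M\to\infty$, a walk that reaches $\Gamma_k$ never leaves it. Below scale $r_k$ this skeleton is one-dimensional, which gives the exact $\sqrt t$ scaling. For the same reason, harmonic functions on it have few local degrees of freedom. Step 2 therefore has few test functions to control, and it loses only a power of $\log L$ per level. For large $L$ this loss is less than $L^{1-\theta}$.

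### 4.3 Arbitrary graphs

**Theorem 2.** *Every connected graph on $n\ge2$ vertices carries a diffusion satisfying (1) with $\theta=1$ and $a=O(\sqrt{\log n})$. For every $\alpha\in(0,1/2)$ and $2^K\ge\Delta^2$, its Diffusion EMD has distortion at most $C(\alpha)(\log n)^{2\alpha}$. On bounded-degree expanders, every $L^1$ embedding of $W_{d^{2\alpha}}$ has distortion $\Omega((\log n)^{2\alpha})$.*

The proof uses a fixed point theorem and does not give an efficient algorithm.

## 5. Results on two test graphs

Two families of bounded dimension show that reweighting is necessary, and that the weights must be very uneven.

- The *dumbbell* consists of two copies of the grid $\{1,\dots,\ell\}^3$ joined by one edge.
- The *comb* has spine $\{0,\dots,2^h\}$. For each $0\le j<h$, a path of length $2^j$ is attached at every odd multiple of $2^j$.

**Proposition 3.** *Fix $\alpha\in(0,1/2)$, and take $K$ large enough in terms of the diffusion.*

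*(a) On the dumbbell, equal edge weights with holding probability $3/4$ give distortion at least $c(\alpha)\,n^{\alpha/3}$.*

*(b) On the comb, suppose the stationary measure of a diffusion satisfies $\pi(B(v,2r))\le C_0\,\pi(B(v,r))$ for all $v,r$. Then $2^{K\alpha}W_{\alpha,K}\ge c(\alpha,C_0)(\log n)^\alpha\,W_{d^{2\alpha}}$ for some pair $\mu\ne\nu$.*

*Proof.* We use the sum $S(\sigma)$ of Appendix A.1, which is comparable to $2^{K\alpha}W_{\alpha,K}$. Let $\lambda\le1/2$ be the spectral gap and $\sigma$ a corresponding left eigenvector. If $2^K\ge1/\lambda$, the term with $2^k\approx1/\lambda$ gives $S(\sigma)\ge c\lambda^{-\alpha}\|\sigma\|_1$. Also $\|\sigma\|_*\le\Delta^{2\alpha}\|\sigma\|_1$. Hence

$$S(\sigma)/\|\sigma\|_*\ge c(\lambda\Delta^2)^{-\alpha}.$$

(a) The indicator of one grid shows that $\lambda\le C\ell^{-3}$, so this ratio is at least $c\ell^\alpha$. For $\sigma=\delta_v-\delta_vP$ we have $\|\sigma P^t\|_1\le C/\sqrt t$, since the number of moves made by time $t$ is binomial. For this $\sigma$, $S(\sigma)\le C$ and $\|\sigma\|_*=1/4$.

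(b) For $2\le j<h$, take the balls of radius $2^{j-2}$ about the tips of the teeth of length $2^j$. All these balls are disjoint, and for each $j$ their eightfold enlargements cover the spine. Thus $\pi(\text{spine})\le C/h$. The projection onto the spine has variance at least $c4^h$ by doubling, and Dirichlet energy at most $\pi(\text{spine})$. So $\lambda\Delta^2\le C/h$. ∎

## 6. Conclusion

Once affinities are adapted to the graph, bounded doubling dimension suffices for Diffusion EMD to be equivalent to snowflaked geodesic EMD. Without any assumption on dimension, it can match the best worst-case distortion of any $L^1$ embedding. The constants in Theorem 1 grow very quickly with $D$ and $1/(1-\theta)$, and we make no claim about practical performance. We do not know whether Theorem 1 holds with $\theta=1$, or for all planar graphs.

---

# Supplemental Material

Appendix A contains the proofs, Appendix B discusses related work, and Appendix C bounds the running time.

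## A. General framework and proofs

### A.1 Proof of Lemma 1

Put $S(\sigma)=\sum_{k=0}^K2^{k\alpha}\|\sigma P^{2^k}\|_1$. The triangle inequality gives $2^{K\alpha}W_{\alpha,K}\le CS(\sigma)$. For the converse, write each $\sigma P^{2^k}$ as $\sigma P^{2^K}$ minus a sum of consecutive differences, and sum the geometric series. So the two quantities are comparable for every diffusion.

By (1),

$$S(\delta_u-\delta_v)\le\sum_k2^{k\alpha}\min\{2,(a\,d(u,v)2^{-k/2})^\theta\}\le C(a\,d(u,v))^{2\alpha}.$$

Averaging over an optimal coupling gives the upper bound.

For any signed measure $\rho$, (1) and Jensen's inequality give $\|\rho(I-P^t)\|_*\le a^{2\alpha}t^\alpha\|\rho\|_1$. Apply this to

$$\sigma=\sigma(I-P)+\sum_{k<K}\sigma P^{2^k}(I-P^{2^k})+\sigma P^{2^K}.$$

For the first term, use $\|\sigma\|_1\le2\|\sigma P\|_1$, which follows from $P(v,v)\ge3/4$. For the last, use $\|\cdot\|_*\le\Delta^{2\alpha}\|\cdot\|_1\le2^{K\alpha}\|\cdot\|_1$. We obtain $\|\sigma\|_*\le Ca^{2\alpha}S(\sigma)$. ∎

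### A.2 Skeletons

In Sections A.2–A.4, $G$ has dimension at most $D$. **The constant $C$ depends only on $D$**, while $C_L$ may also depend on $L$. The integer $L$ is sufficiently large in terms of $D$ and $\theta$. The path metric of a subgraph $\Gamma$ is $d_\Gamma$. Unless stated otherwise, distances are measured in $G$.

Let $\varepsilon$ be a positive integer. An *$\varepsilon$-ear* on $\Gamma$ is a path made of the following parts.

- The *middle* is a geodesic $[p,q]$ of length at least $4\varepsilon$. It stays at distance at least $\varepsilon$ from $\Gamma$, and $d(p,\Gamma)=\varepsilon$.
- The first *leg* is a shortest path from $p$ to $\Gamma$.
- If $d(q,\Gamma)=\varepsilon$, there may be a second leg, which is a shortest path from $q$ to $\Gamma$.

An ear meets $\Gamma$ only at the ends of its legs, called *feet*. Its two legs are at least $2\varepsilon$ apart.

If $u,v$ lie on an ear and $d(u,v)<2\varepsilon$, their distance along the ear is at most $3d(u,v)$. Indeed, suppose $u$ is on a leg and $v$ is on the middle, at distances $i$ and $j$ from the common vertex. Then $d(u,v)\ge\max(i,j-i)$. The other cases are immediate.

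Fix a root $o$. An *$\varepsilon$-skeleton* is a graph obtained from $\{o\}$ by successively adding ears, all with parameters at least $\varepsilon$. Put $N=4^D$ and $\kappa=2^{N+2}$.

**Lemma 2.** *Let $\Gamma$ be an $\varepsilon$-skeleton.*

*(i) A ball of radius $\varepsilon$ meets at most $N$ ears.*

*(ii) If $u,v\in\Gamma$ and $d(u,v)\le\varepsilon/\kappa$, then $d_\Gamma(u,v)\le\kappa\,d(u,v)$.*

*Proof.* (i) An ear meeting $B(x,\varepsilon)$ has a vertex in $B(x,2\varepsilon)$ at distance at least $\varepsilon$ from all earlier ears. To find it, move up the leg if necessary. These vertices are mutually $\varepsilon$-separated.

(ii) The *index* of a vertex is the number of the first ear containing it, and the root has index $0$. Put $\delta=d(u,v)$. If the two indices differ, the vertex of larger index is within $\delta$ of the earlier skeleton. It therefore lies on a leg, within $\delta$ of the foot. Move it to that foot and repeat.

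After $j$ moves, the total length travelled is at most $(2^j-1)\delta$. The two vertices are within $2^j\delta$ of each other and of $u$. Every move lowers the larger index, so the moves use different ears. By (i), the indices agree after at most $N$ moves. The vertices then coincide or are joined along one ear by a path of length at most $3\cdot2^N\delta$. ∎

**Lemma 3.** *Let $\Gamma$ be an $\varepsilon_0$-skeleton, let $1\le\varepsilon\le\varepsilon_0/(11\kappa)$, and let $\gamma$ be a geodesic with both ends in $\Gamma$. One can add $\varepsilon$-ears, each with its middle on $\gamma$ and a foot in $\Gamma$, so that the ends of $\gamma$ are joined in the new skeleton by a path of length at most $C(|\gamma|+\varepsilon)$.*

*Proof.* Let $q_0$ be the first vertex of $\gamma$. Suppose ears with middles $[p_1,q_1],\dots,[p_j,q_j]$ have been added in this order along $\gamma$, giving $\Gamma^j$. If the part of $\gamma$ after $q_j$ contains the middle of a two-legged $\varepsilon$-ear on $\Gamma^j$, add one whose starting point $p_{j+1}$ is earliest. Otherwise stop, and let $p_{j+1}$ be the last vertex of $\gamma$. We regard the ends of $\gamma$ as their own feet.

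The vertex $q_j$ is at least $4\varepsilon$ from the earlier middles, so it is at least $3\varepsilon$ from the earlier new ears. Its foot therefore lies in $\Gamma$.

Every vertex $v$ of the gap $[q_j,p_{j+1}]$ is within $3\varepsilon$ of $\Gamma^j$. Otherwise the nearest vertices on either side of $v$ at distance $\varepsilon$ from $\Gamma^j$ would bound an eligible middle starting before $p_{j+1}$. If $v$ is within $3\varepsilon$ of one of the first $j$ new ears, it is within $4\varepsilon$ of $q_j$, because $\gamma$ is geodesic. Thus the whole gap is within $5\varepsilon$ of $\Gamma$.

If the foot of $p_{j+1}$ is not in $\Gamma$, it is on the $j$th new ear, since the earlier ones are at least $3\varepsilon$ from $p_{j+1}$. In that case consecutive ears meet.

Otherwise, sample the gap every $\varepsilon$ steps and project the samples to $\Gamma$, using the feet at the two ends. Consecutive projections are at most $11\varepsilon$ apart. By Lemma 2(ii), the feet are joined in $\Gamma$ by a path of length at most $11\kappa(d(q_j,p_{j+1})+\varepsilon)$.

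There are at most $|\gamma|/(4\varepsilon)$ new ears, and their total length is at most $2|\gamma|$. Concatenating these paths proves the lemma. ∎

Let $r_k=L^k$, and let $m\ge1$ be least with $r_m\ge\Delta$.

**Lemma 4.** *There are subgraphs $\{o\}=\Gamma_m\subset\dots\subset\Gamma_0=G$ with the following properties.*

- **(S1)** *Every vertex is within $6r_k$ of $\Gamma_k$.*
- **(S2)** *$d_{\Gamma_k}\le Cd$ on $\Gamma_k$.*
- **(S3)** *For $1\le k<m$, $\Gamma_k$ is obtained from $\Gamma_{k+1}$ by adding ears with parameters at least $r_k/C$. In particular, a ball of radius $r_k$ meets at most $C$ ears of $\Gamma_k$.*

*Proof.* The cases $k=m$ and $k=0$ are trivial. Let $1\le k<m$ and $r=r_k$. Since $L$ is large, $\Gamma_{k+1}$ is an $r$-skeleton.

Go through an $r$-net of $G$. Whenever a net point is at least $5r$ from the current skeleton, add a shortest path from it to the skeleton. This is a one-legged $r$-ear. The result is a $6r$-dense $r$-skeleton.

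Let $Z$ consist of the root and every $r$th vertex of each ear. This set is $7r$-dense. By Lemma 2(i), it has at most $C$ points in any ball of radius $r$, because each ear is a union of at most three geodesics.

Choose a geodesic between each pair of points of $Z$ at distance at most $15r$. Color these geodesics with $C$ colors so that those of one color are at least $3r$ apart. Put $\varepsilon_0=r$ and $\varepsilon_i=\lfloor\varepsilon_{i-1}/(11\kappa)\rfloor$. For each color $i$ in turn, apply Lemma 3 with parameter $\varepsilon_i$ to all geodesics of that color. Ears belonging to different geodesics are more than $\varepsilon_i$ apart, so they remain ears when added together. Call the result $\Gamma_k$. Then (S1) and (S3) hold.

An ear of color $i$ has length at most $17r$ and a foot in the skeleton preceding that color. So every vertex of $\Gamma_k$ is within $d_{\Gamma_k}$-distance $Cr$ of $Z$. Two points of $Z$ at distance $s$ are linked by a chain in $Z$ with at most $s/r+1$ steps, each of length at most $15r$. Hence $d_{\Gamma_k}\le C(d+r)$. This proves (S2) for pairs at distance at least $r/C$, and Lemma 2(ii) covers the other pairs.

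The constants obtained do not depend on those of the previous level. ∎

### A.3 The hierarchical walk

The *level* of a vertex or edge is the largest $k$ for which it belongs to $\Gamma_k$.

**Cells.** For $k\ge1$, the *junctions* of $\Gamma_k$ are the root and the ends of its ears. Every other vertex has exactly two edges in $\Gamma_k$, both on the same ear. Let $N_1\le C$ bound the numbers of ears and of junctions of $\Gamma_k$ meeting a ball of radius $r_k$, for all $k\ge1$. Put $s_k=\lfloor r_k/(8N_1)\rfloor$.

The junctions divide $\Gamma_k$ into paths. Subdivide each path of length at least $2s_k$, at *cut points*, into parts with lengths in $[s_k,2s_k)$. The resulting paths, including the undivided ones, are the *pieces*. A *cell* is a maximal set of edges connected without passing through a cut point.

The junctions of a cell are linked by steps shorter than $2s_k$. There are at most $N_1$ of them, since otherwise $N_1+1$ would lie in one ball of radius $r_k$. Consequently a cell has at most $Cr_k$ edges. By (S3), a ball of radius $r_k$ meets at most $C$ cells. For $k=0$ we take the cells to be single edges, and these two facts still hold.

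**The walk.** We will give each edge a weight $c(e)>0$, constant on the level-$k$ edges of each cell of $\Gamma_k$. The *hierarchical walk* $P_*$ is absorbed at $o$. At a vertex of level $k<m$ it stays put with probability $3/4$. Otherwise it crosses an edge of $\Gamma_k$, chosen with probability proportional to $c$. All edges available there have level $k$. The walk never leaves a skeleton it has reached. Until the end of Section A.5, $X_t$ denotes this walk.

For $k\ge1$, the *nodes* of $\Gamma_k$ are its junctions and the vertices at which $c$ changes along an ear. On an ear of level $j\ge k$, these changes are at least $s_j\ge s_k$ steps apart. So a ball of radius $r_k$ contains at most $N_2\le C$ nodes. Away from the nodes, $P_*$ is the lazy simple walk along an ear.

Define

$$\omega_k(f)=\max\{|f(u)-f(v)|:\ u,v\in\Gamma_k,\ d(u,v)\le r_k\}.$$

**Lemma 5.** *For any such weights, any $k\ge1$ and any $f$, with $b=\|f-P_*f\|_\infty$, every edge $e$ of $\Gamma_k$ satisfies*

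$$|\nabla_ef|\le C\big(\omega_k(f)/r_k+br_k\big).$$

*Proof.* Put $\Theta=\omega_k(f)/r_k+br_k$ and $\ell=\lfloor r_k/C_1\rfloor<s_k$. We choose $C_1$ large and then $C_2$ large, both depending only on $D$.

We first prove the following claim. *If an edge $e$ of level $j\ge k$ has $g=|\nabla_ef|>C_2\Theta$, then an edge of higher level within distance $C\ell$ has increment at least $g/C$.* Here $C$ does not depend on $C_1$ or $C_2$.

Along the piece of $\Gamma_j$ containing $e$, consecutive increments differ by at most $8b$. If that piece had length at least $s_k$, we would get $\omega_k(f)\ge s_k(g-8bs_k)$, which is impossible. So both ends of the piece are junctions, and no cut point of $\Gamma_j$ is within $\ell$ steps of $e$ in $\Gamma_j$. At each level-$j$ vertex in this range, the available edges have equal weights.

Starting at the upper end of $e$, repeatedly follow the edge of $\Gamma_j$ along which $f$ increases most. Stop on reaching $\Gamma_{j+1}$. At a vertex that is not a junction, the increment drops by at most $8b$. At a junction, an increment $g'>4b$ is followed by one of at least $2^{-D}g'-Cb$. In particular, such a junction is not a leaf.

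An increasing path is simple, so in $\ell$ steps it meets at most $N_1$ junctions. Its increments therefore stay above $2^{-DN_1}g-Cb\ell\ge g/C$. It cannot last $\ell$ steps, because $\ell g/C>\omega_k(f)$. So it reaches $\Gamma_{j+1}$. The same holds for steepest descent from the lower end of $e$.

We obtain two vertices of $\Gamma_{j+1}$ joined by a path of length $1\le\ell'\le2\ell+1$, whose values differ by at least $\ell'g/C$. By (S2), they are also joined in $\Gamma_{j+1}$ by a path of length at most $C\ell'$. One of its edges proves the claim.

Choose $C_1$ so that $N_1$ applications of the claim stay in one ball of radius $r_k$. Edges of different levels lie on different ears, so $N_1$ successive applications are impossible. Hence $|\nabla_ef|\le C^{N_1}C_2\Theta$. ∎

### A.4 Choice of the weights

Fix $0\le k<m$, and suppose the weights of higher levels have been chosen. Write $r=r_k$, $R=r_{k+1}$ and $T=\lceil(\log L)^2\rceil$.

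For each cell $Q$ of $\Gamma_k$, choose a path in $\Gamma_k$ of length at most $CR$ from $Q$ to $\Gamma_{k+1}$. Let $\hat Q$ be the union of $Q$ and the cells used by this path. It is connected, meets $\Gamma_{k+1}$, and has at most $CR$ edges. The edge function

$$q_Q=\mathbf 1_Q+L^{-1}\mathbf 1_{\hat Q}$$

has total mass at most $Cr$.

Take an $R$-net $Y$ of $G$ and assign each cell to a net point within distance $R$ of it. This divides the cells into *blocks* $\mathcal B$, each of size at most $CL^D$. Given a probability vector $\xi$ on each block, put

$$w=\sum_{\mathcal B}\sum_{Q\in\mathcal B}\big(\xi(Q)+|\mathcal B|^{-1}\big)\,q_Q,$$

and set $c=w$ on the edges of level $k$. Write $w(v)=\sum_{e\ni v}w(e)$ and $\mathcal E(f)=\sum_{e\in\Gamma_k}w(e)(\nabla_ef)^2$. For every $\xi$, every edge $e$ of $\Gamma_k$ and every $\lambda\ge1$,

$$L^{-D}/C\le w(e)\le C,\qquad \sum_{v\in \Gamma_k\cap B(x,\lambda R)}w(v)\le C\lambda^Dr.\tag{2}$$

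If $f$ vanishes on $\Gamma_{k+1}$, then Cauchy–Schwarz gives $\max_{\hat Q}f^2\le CRL\sum_eq_Q(e)(\nabla_ef)^2$. Multiplying by the mass of $q_Q$ and summing over cells with their coefficients, we get

$$\sum_vw(v)f(v)^2\le CR^2\,\mathcal E(f).\tag{3}$$

**Lemma 6.** *Let $B=B(x,TR)$, and let $\tau$ be the first time the walk is in $\Gamma_{k+1}$ or outside $B$. For every $\xi$ and every $v\in\Gamma_k\cap B(x,2R)$,*

$$\mathbb P_v(X_\tau\notin B)\le L^{-2},\qquad \mathbb E_v\tau\le C_LR^2.$$

*Proof.* The function $u(v)=\mathbb P_v(X_\tau\notin B)$ vanishes on $\Gamma_{k+1}\cap B$ and is harmonic on the rest of $\Gamma_k\cap B$. For $\chi$ supported in $B$ we thus have $\mathcal E(u,\chi^2u)=0$, which gives

$$\mathcal E(\chi u)=\sum_{e=\{z,z'\}}w(e)\,u(z)u(z')\,(\nabla_e\chi)^2.$$

Let $C_3$ be a large integer. Put $B_j=B(x,jC_3R)$ and $I_j=\sum_{z\in\Gamma_k\cap B_j}w(z)u(z)^2$. For $(j+1)C_3\le T$, choose $\chi_j$ equal to $1$ on $B_j$, supported in $B(x,(j+1)C_3R-1)$, and with Lipschitz constant at most $2/(C_3R)$. Then

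$$\mathcal E(\chi_ju)\le C(C_3R)^{-2}I_{j+1}.$$

If $C_3$ is large, (3) gives $I_j\le I_{j+1}/2$. By (2), $I_2\le C2^{-T/C_3}T^Dr$.

A path in $\Gamma_k\cap B_1$ of length at most $CR$ joins $v$ to $\Gamma_{k+1}$. Its resistance is at most $CRL^D$. So, for large $L$,

$$u(v)^2\le CRL^D\,\mathcal E(\chi_1u)\le CL^DT^D2^{-T/C_3}\le L^{-4}.$$

Finally, the killed Green function is largest at its pole, where it equals the effective resistance to the stopping set. Allowing for laziness, $\mathbb E_v\tau$ is at most four times this resistance times the mass of $B$. This is at most $C_LR^2$. ∎

**Test functions.** Divide $\Gamma_{k+1}$ into *wires* at its nodes and at every $R$th vertex of each ear. For $y\in Y$, let $B_y=B(y,TR)$, and let $Z_y$ be the set of ends of wires meeting $B_y$. If $\Gamma_{k+1}=\{o\}$, put $Z_y=\{o\}$. Then $|Z_y|\le CT^D$.

Take a minimum spanning tree of $(Z_y,d)$. For each tree edge $i$, let $g_{y,i}$ be its length times the indicator of one side of the corresponding cut. This function is $1$-Lipschitz on $Z_y$, since $i$ is a shortest pair across that cut. Every $1$-Lipschitz function on $Z_y$ is a constant plus a combination of the $g_{y,i}$ with coefficients in $[-1,1]$.

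Interpolate $g_{y,i}$ linearly along the wires. The result is $C$-Lipschitz on $\Gamma_{k+1}\cap B_y$. To see this, first extend it to a $1$-Lipschitz function on all wire ends, then interpolate, and apply (S2). Now extend it from $\Gamma_{k+1}\cap B_y$ to a $C$-Lipschitz function on $V$, still denoted $g_{y,i}$.

Let $h_{y,i}$ agree with $g_{y,i}$ on $\Gamma_{k+1}$ and outside $B_y$, and be harmonic on the rest of $\Gamma_k$. Let $\mathcal E_y$ be the part of $\mathcal E$ coming from edges that meet $B_y$. Since $h_{y,i}$ minimizes $\mathcal E_y$ for its boundary values, (2) gives

$$\mathcal E_y(h_{y,i})\le\mathcal E_y(g_{y,i})\le CT^Dr.\tag{4}$$

Define

$$\operatorname{load}(Q)=\sum_{y,i}\ \sum_{e\text{ meeting }B_y}q_Q(e)\,(\nabla_eh_{y,i})^2 .$$

**Lemma 7.** *There is a choice of $\xi$ with $\operatorname{load}(Q)\le CT^{3D}r$ for every cell. It is reached after at most $C_L|Y|$ updates, each changing one block.*

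*Proof.* At most $CT^{2D}$ pairs $(y,i)$ contribute to the loads in one block. By (4), the $\xi$-average of the loads in a block is always at most $CT^{3D}r$.

Whenever a cell $Q$ has load more than $r$ above its block average, replace $\xi$ on that block by $(1-\eta)\xi+\eta\delta_Q$. We show that, for a small fixed $\eta$, this increases

$$\Phi=\sum_{y,i}\mathcal E_y(h_{y,i}).$$

The new weights satisfy $|w'-w|\le\delta w$ with $\delta=CL^D\eta\le1/2$. Let $h$ and $h+g$ be the old and new minimizers for one pair $(y,i)$. Since $\mathcal E_y(h,g)=0$,

$$\mathcal E'_y(h+g)=\mathcal E'_y(h)+2(\mathcal E'_y-\mathcal E_y)(h,g)+\mathcal E'_y(g)\ge\mathcal E'_y(h)-2\delta^2\mathcal E_y(h).$$

The sum of $\mathcal E'_y(h)-\mathcal E_y(h)$ over all pairs is $\eta$ times the excess load of $Q$. Only $CT^{2D}$ pairs are affected. So $\Phi$ increases by at least $\eta r-CT^{3D}\delta^2r$, which is at least $\eta r/2$ for $\eta=1/C_L$. By (4), $0\le\Phi\le C_Lr|Y|$, so the process stops after at most $C_L|Y|$ updates. ∎

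Fix this choice of $\xi$ at every level.

**Lemma 8.** *For $0\le k<m$ and every $f$,*

$$\omega_k(f)\le L^{-\theta}\omega_{k+1}(f)+C_L\,r_k^2\,\|f-P_*f\|_\infty .$$

*Proof.* Put $b=\|f-P_*f\|_\infty$. Let $\Lambda$ be the largest value of $|\nabla_ef|$ on $\Gamma_{k+1}$, or $0$ if it has no edges. Take $u,v\in\Gamma_k$ with $d(u,v)\le r$, and $y\in Y$ within $R$ of $u$.

By (S2), we can write $f=\lambda_0+\sum_i\lambda_ig_{y,i}$ on $Z_y$, with $|\lambda_i|\le C\Lambda$ for each tree edge $i$. Put

$$F=f-\lambda_0-\sum_i\lambda_ih_{y,i}.$$

Along a wire, the second differences of $f$ are at most $8b$ in absolute value. So $|F|\le CbR^2$ on $\Gamma_{k+1}\cap B_y$.

Let $z\in\Gamma_k$ be outside $B_y$ and adjacent to it. By (S1), there is $z'\in\Gamma_{k+1}\cap B_y$ within $CR$ of $z$. We have $h_{y,i}=g_{y,i}$ at both vertices, and $|f(z)-f(z')|\le CL\omega_k(f)$ by (S2). Hence

$$|F(z)|\le CL\,\omega_k(f)+CT^D\Lambda R+CbR^2.$$

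Before the stopping time of Lemma 6, the walk visits only vertices where $|F-P_*F|\le b$. Optional stopping gives

$$|F(u)|+|F(v)|\le C\omega_k(f)/L+CT^D\Lambda r+C_LbR^2 .$$

The vertices $u,v$ are joined in $\Gamma_k\cap B_y$ by a path of length at most $Cr$, which meets at most $C$ cells. Cauchy–Schwarz and Lemma 7 give $|h_{y,i}(u)-h_{y,i}(v)|\le CT^{3D/2}r$. Summing over $i$ and maximizing over $u,v$, we find

$$\omega_k(f)\le C\omega_k(f)/L+CT^{3D}\Lambda r+C_LbR^2.$$

Absorb the first term on the right. Lemma 5 gives $\Lambda r\le C\omega_{k+1}(f)/L+CbR^2$. Finally, $CT^{3D}/L\le L^{-\theta}$ for large $L$. ∎

### A.5 Proof of Theorem 1

Now $L$ is fixed, and $C$ may depend on $D$ and $\theta$.

**Lemma 9.** *For every vertex $v$ and all $1\le s\le t$, the hierarchical walk satisfies*

$$\mathbb E_v\,d(v,X_t)\le C\sqrt t,\qquad\|\delta_vP_*^{t+s}-\delta_vP_*^t\|_1\le C\sqrt{s/t}.$$

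*Proof.* Apply Lemma 6 repeatedly, centered at the current position, and sum over levels. This shows that from any vertex the walk reaches $\Gamma_k$ in mean time at most $Cr_k^2$, with mean maximal displacement at most $Cr_k$.

Given an integer $\ell\ge1$, let $k$ be the smaller of $m$ and the first positive index with $r_k\ge2N_2\ell$. Then $r_k\le C\ell$. Call a vertex of $\Gamma_k$ *free* if its $d_{\Gamma_k}$-distance from the nodes is at least $\ell$. Let $\tau_1$ be the first time the walk is at a free vertex or at the root. We claim that

$$\mathbb E_v\tau_1\le C\ell^2,\qquad\mathbb E_v\max_{j\le\tau_1}d(v,X_j)\le C\ell.\tag{5}$$

This is already known if $k=m$. Otherwise, consider a component of the non-free vertices of $\Gamma_k$. Its nodes are linked by steps of length at most $2\ell$, so there are at most $N_2$ of them. The component therefore has at most $C\ell$ vertices, and by (S3) it meets at most $C$ levels. On each level the weights are comparable, by (2). The resistance bound used in Lemma 6 shows that the walk leaves its current level, or the component, in mean time at most $C\ell^2$. This proves (5).

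From a free vertex, the walk is a lazy simple walk on $\{-\ell,\dots,\ell\}$ until it reaches an end. Let $\tau_2$ be the time this takes. It is independent of the past and, by symmetry, of the end reached. Its mean is $4\ell^2$. Solving the one-dimensional recurrence gives

$$\mathbb E\,z^{\tau_2}=\frac1{\mathsf T_\ell(4/z-3)}=\prod_{j=1}^{\ell}\frac{p_jz}{1-(1-p_j)z},\qquad p_j=\frac14\Big(1-\cos\frac{(2j-1)\pi}{2\ell}\Big),$$

where $\mathsf T_\ell$ is the Chebyshev polynomial. So $\tau_2$ has an independent geometric summand with parameter $p_1\le1/(2\ell^2)$. It follows that $\mathbb P(\tau_2>\ell^2)\ge1/2$. It also follows that the laws of $\tau_2$ and $\tau_2+s$ differ by at most $s/\ell^2$ in total variation.

For the first assertion, take $\ell=\lceil\sqrt t\rceil$ and repeat these two phases. Each round has mean maximal displacement at most $C\ell$. With conditional probability at least $1/2$, it ends in absorption or lasts longer than $t$. Summing over rounds gives the bound.

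For the second, take $\ell=\lceil(st)^{1/4}\rceil$ and run two copies of the walk together until $\tau_1$. If they are not absorbed, couple their second phases so that they end at the same vertex, with one lasting exactly $s$ steps longer. This fails with probability at most $s/\ell^2$. Afterwards, let them make the same moves. The first copy at time $t$ then equals the second at time $t+s$, unless $\tau_1+\tau_2>t$. The total failure probability is at most $s/\ell^2+C\ell^2/t\le C\sqrt{s/t}$. ∎

**Regularity of $P_*$.** Let $f=P_*^tg$ with $\|g\|_\infty\le1$. Suppose $k<m$ and $s=r_k^2\le t$, and put $\bar f=s^{-1}\sum_{j<s}P_*^jf$. By Lemma 9, both $\|f-\bar f\|_\infty$ and

$$s\|\bar f-P_*\bar f\|_\infty=\|f-P_*^sf\|_\infty$$

are at most $Cr_k/\sqrt t$. Lemma 8, applied to $\bar f$, gives

$$\omega_k(f)\le L^{-\theta}\omega_{k+1}(f)+Cr_k/\sqrt t.$$

The numbers $x_k=\omega_k(f)(\sqrt t/r_k)^\theta$ therefore satisfy $x_k\le x_{k+1}+C(r_k/\sqrt t)^{1-\theta}$. Also $x_m=0$, and $x_k\le2$ when $r_k>\sqrt t$. Hence $\omega_k(f)\le C(r_k/\sqrt t)^\theta$ for all $k$.

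Given $u\ne v$, let $k$ be least with $r_k\ge d(u,v)$. Let $u_j,v_j$ be nearest points to $u,v$ in $\Gamma_j$. By (S1) and (S2), $|f(u_j)-f(u_{j+1})|\le C\omega_j(f)$, and likewise for $v$. Also $|f(u_k)-f(v_k)|\le C\omega_k(f)$. Summing gives

$$|f(u)-f(v)|\le C\big(d(u,v)/\sqrt t\big)^\theta.$$

Taking the supremum over $g$, and using Lemma 9 for the displacement, we see that $P_*$ satisfies (1).

**A reversible walk.** Put $A_e=M^kc(e)$ on the edges of level $k$. Put $A_{vv}=3\sum_{e\ni v}A_e$, with an additional $M^m$ at the root. This defines a diffusion $P$ on $G$. By (2), its rows differ from those of $P_*$ by at most $C/M$ in $L^1$.

Choose $t_0=\lceil C\Delta^2\rceil$ so that any two rows of $P_*^{t_0}$ are within $1/2$ in $L^1$. Choose $M=Ct_0^{3/2}$ so that corresponding rows of $P^t$ and $P_*^t$ are within $1/(4\sqrt{t_0})$ for all $t\le t_0$. Then $P$ satisfies (1) for $t\le t_0$, with a larger constant.

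For $t>t_0$ the displacement bound is trivial. Any two rows of $P^{t_0}$ are within $1$ in $L^1$, so $P^{t_0}$ contracts measures of mass zero by a factor $1/2$. This extends the second bound to all $t$. The running time is proved in Appendix C. ∎

### A.6 Proof of Theorem 2

For a probability vector $\xi$ on $E$, put $c_e=\xi_e/2+1/(2|E|)$. Let $P$ be the walk with these edge weights and holding probability $3/4$. Its stationary measure is $\pi(u)=\frac12\sum_{e\ni u}c_e\ge1/(2n^2)$, and $\pi(u)P(u,v)=c_{uv}/8$ on edges.

Let $H_t$ be the $\pi$-average of the entropy of $P^t_u$. Then

$$H_{t+1}-H_t=\sum_{u,v}\pi(u)P(u,v)\,\mathrm{KL}(P_v^t\,\|\,P_u^{t+1}).$$

Apply Pinsker's inequality, and distribute each term $v=u$ among the edges at $u$. This gives

$$H_{t+1}-H_t\ge\frac1{16}\sum_u\sum_{v\sim u}c_{uv}\Big(\|P^t_v-P_u^{t+1}\|_1^2+\|P^t_u-P_u^{t+1}\|_1^2\Big)\ge\frac1{16}\sum_{\{u,v\}\in E}c_{uv}\|P^t_u-P^t_v\|_1^2 .$$

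Put $J_{uv}(\xi)=\sum_{t\ge0}\|P^t_u-P^t_v\|_1^2$. Since $0\le H_t\le\log n$, we have $\sum_e\xi_eJ_e(\xi)\le32\log n$ for every $\xi$.

The weights are bounded below, so the series converges uniformly and $J$ is continuous. Map $\xi$ to the Euclidean projection of $\xi+J(\xi)$ onto the simplex. By Brouwer's theorem this map has a fixed point. There, $\xi$ is supported on the edges maximizing $J_e$, so $J_e\le32\log n$ for every edge.

The terms of $J_e$ are nonincreasing in $t$. Summing along a geodesic gives

$$\|P_u^t-P_v^t\|_1\le d(u,v)\sqrt{32\log n/t}.$$

The Carne–Varopoulos bound (Carne, 1985) states that a reversible nearest-neighbor chain satisfies

$$P^t(u,v)\le2\sqrt{\pi(v)/\pi(u)}\;e^{-d(u,v)^2/2t}.$$

Thus $\mathbb P_u(d(u,X_t)>s)\le3n^2e^{-s^2/2t}$, and $\mathbb E_u\,d(u,X_t)\le C\sqrt{t\log n}$. This proves (1), and Lemma 1 gives the distortion bound.

For any map from a bounded-degree expander into $L^1$, the average distance over all pairs is at most a constant times the average over edges (Linial et al., 1995). Most pairs are at hop distance $\Omega(\log n)$. Restricting an embedding to point masses gives the lower bound. ∎

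## B. Related Work

**Embeddings of EMD.** Random trees embed EMD on $n$ points into $L^1$ with distortion $O(\log n)$ (Charikar, 2002; Fakcharoenphol et al., 2004). This is optimal on grids of dimension at least two (Gartland et al., 2026). For snowflakes of doubling metrics, trees give bounded distortion (Leeb, 2018). So the existence of some $L^1$ embedding in the setting of Corollary 1.1 was known. What is new is that the powers of one reversible nearest-neighbor walk provide it.

**Heat kernel bounds.** Leeb and Coifman (2016) identify the ground distance from upper, lower and Hölder bounds on a given kernel. Two-sided Gaussian and sub-Gaussian bounds on graphs were characterized by Delmotte (1999) and by Barlow and Bass (2004), and both require a doubling measure. Sub-Gaussian bounds with time scale $r^\beta$ lead to the ground distance $d^{\alpha\beta}$, and only when $\alpha\beta$ is below the Hölder exponent of the kernel.

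Kajino and Murugan (2023) start from a diffusion satisfying the elliptic Harnack inequality on a doubling space. They bring $\beta$ arbitrarily close to $2$ by changing the metric and the measure, and show that $2$ need not be attained. Murugan (2024) constructs spaces with prescribed heat kernel behavior. Theorem 1 keeps the given metric, assumes no analytic inequality, and has time scale exactly $r^2$. By Proposition 3(b), it must give up the doubling measure to do so.

**Sources of the methods.** Adding shortcuts to obtain a quasiconvex set is the theme of Azzam and Schul (2012) in Euclidean space. Treating color classes at decreasing scales follows Mackay (2008). Reweighting an electrical network to control its steepest edges is familiar from Christiano et al. (2011), and is related to the tight extensions of Sheffield and Smart (2012).

The entropy inequality in Section A.6 is a version of that of Benjamini et al. (2015). The closest analogue of Theorem 2 is the result of Goranci et al. (2026) that a single choice of resistances gives an $O(\log n)$-competitive oblivious routing.

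## C. Algorithm Details

Fix $D$ and $\theta$, and count arithmetic operations at unit cost. There are $O(\log n)$ levels, so it suffices to bound the work at one level $k$.

**Skeletons and test functions.** Nets, marks on ears and cells are found by graph searches in linear total time. The new ears, the paths defining $\hat Q$, and the functions $g_{y,i}$ on and next to $B_y$ require $O(1)$ shortest-path computations per point of an $r_k$-net. Each computation stays in a ball of radius $O(r_k)$, and every vertex lies in $O(1)$ of these balls. The total cost is $\tilde O(n)$.

**Updates.** The weight is constant along a piece, so $h_{y,i}$ is linear along it between vertices where its value is prescribed. The only unknowns are the values at the $O(1)$ junctions and cut points in $B_y$, or at the $O(1)$ vertices of $B_y$ when $k=0$. The unweighted energy of each cell is a quadratic polynomial in these unknowns, and is computed once.

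An update in Lemma 7 then changes $O(1)$ linear systems of size $O(1)$, and $O(1)$ loads. With a queue of blocks that need updating, each update costs $O(1)$. There are $O(|Y|)$ updates.

Algorithm 1 therefore uses $\tilde O(n)$ arithmetic operations.
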